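\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}

\title{An Elementary Error Analysis of the MPFA Method for Riemannian Bi-objective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the error bound of Liu, Absil and Chen for their manifold Pareto front approximation (MPFA) method. A Hermite cubic is a convex combination of three straight lines, and each line satisfies the required bound by the mean value inequality. A compactness argument carries this bound from the tangent space to the manifold. The proof uses no curvature comparison and no implicit function theorem, and it does not confine the interpolant to a normal neighborhood. It applies whenever the quantities in the bound are defined, allows velocity errors of any size, and gives a constant that depends only on the manifold.
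\end{abstract}

\section{Introduction}\label{sec1}

When two objectives compete, the best available compromises between them are described by the Pareto front. Computing this front point by point is expensive, so it is natural to compute a few points and interpolate. One then needs a bound on the resulting error.

Let $\M$ be a compact Riemannian manifold. We study the bi-objective problem
\begin{equation}\label{bo}
\min_{x\in\M} F(x):=(f_1(x),f_2(x))
\end{equation}
through its scalarizations
\begin{equation}\label{sp}
\min_{x\in\M}\varphi_\mu(x):=f_1(x)+\mu f_2(x),\qquad \mu>0.
\end{equation}
A minimizer $\gamma(\mu)$ of \eqref{sp} is Pareto optimal for \eqref{bo}, so $F\circ\gamma$ traces a part of the front. In Euclidean space, Bolten et al.~\cite{bd20} follow such a curve by integrating a differential equation. On manifolds, the MPFA method of Liu, Absil and Chen~\cite{lac26} samples $\gamma$ and $\dot\gamma$ and joins the samples by Zimmermann's Hermite interpolant $\tilde\gamma$~\cite{z20}. Their main result \cite[Theorem~1]{lac26} is
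\begin{equation}\label{goal}
\sup_\mu\dist\bigl(\gamma(\mu),\tilde\gamma(\mu)\bigr)
\le C\bigl[\Delta_{\max}\,\omega(\Delta_{\max})+\eta\,\Delta_{\max}\bigr]
\end{equation}
for sufficiently small mesh size $\Delta_{\max}$ and velocity error $\eta$. Here $\omega$ is a modulus of continuity of the velocity of $\gamma$ in normal coordinates. The hypotheses only ensure that $\gamma$ is $C^1$, so fourth-order estimates for smooth curves, such as that of S\'eguin and Kressner~\cite{sk22} for a related scheme, do not apply.

The proof in \cite{lac26} obtains the regularity of $\gamma$ from the continuity of the optimal value and the implicit function theorem. It then estimates an auxiliary interpolant with exact velocities, and compares that interpolant with the actual one. Next it shows that the true and the interpolating curves stay in a common normal neighborhood. This permits the use of an error-transfer theorem of Jacobsson et al.~\cite{jv24}, which rests on Toponogov's comparison theorem. We know of no other proof of \eqref{goal}.

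This paper simplifies the argument in three ways.
\begin{itemize}
\item We bound the actual interpolant in one step, by writing it as a convex combination of its chord and its two end tangents. No auxiliary interpolant appears.
\item We transfer the error by an inequality for the exponential map in which one of the two tangent vectors is arbitrary. This removes both the confinement step and the comparison theorem, and with them the smallness condition on $\eta$.
\item We obtain the differentiability of $\gamma$ and the formula for $\dot\gamma$ from a single difference quotient. No local branch of critical points has to be constructed and identified with $\gamma$.
\end{itemize}

The tools are classical, and our contribution is their combination into a short proof. The convex combination is the Neville--Aitken scheme with two double nodes; see \cite[Section~2.1]{sb02}. Error bounds for scalar Hermite cubics, including bounds by the modulus of continuity of the derivative, have long been known; see \cite{bsv68,zkm80}. Li, Niu and Zhou \cite[Section~5]{lnz26} already use the smoothness of the exponential map to transfer errors from a fixed tangent space. The difference quotient argument is the differentiability step in the usual proof of the implicit function theorem.

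Section~\ref{sec2} fixes the notation and assumptions. Section~\ref{sec3} describes the interpolant and shows that it is well defined. Section~\ref{sec4} proves the error bound and the convergence of the method, and Section~\ref{sec5} concludes.

\section{Preliminaries}\label{sec2}

Throughout, $\M$ is a smooth compact Riemannian manifold of positive dimension, without boundary. We write $\|\cdot\|$ for the norm on each tangent space and for the induced operator norms. Let $D<\infty$ be the diameter of $\M$, or the largest diameter of a component if $\M$ is disconnected. We use the following textbook facts; see \cite{s96,b23}.
\begin{itemize}
\item[(G1)] The map $(q,\xi)\mapsto\Exp_q(\xi)$ is defined and smooth on all of $T\M$. For each $R\geq0$, the set $\{(q,\xi)\in T\M:\|\xi\|\le R\}$ is compact.
\item[(G2)] The interior set $\mathcal I_q$, that is, the component of $q$ with the cut locus of $q$ removed, is open. The logarithm $\Log_q:\mathcal I_q\to T_q\M$ is smooth, and
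\[
\Exp_q(\Log_q y)=y,\qquad \|\Log_q y\|=\dist(q,y)\le D .
\]
\item[(G3)] The injectivity radius $\rho$ of $\M$ is positive. If $\dist(q,y)<\rho$, then $y\in\mathcal I_q$, and $(q,y)\mapsto\Log_q y\in T\M$ is smooth on the set of such pairs.
\end{itemize}

Our assumptions on the objectives are those of \cite{lac26}.
\begin{itemize}
\item[(A1)] The functions $f_1,f_2:\M\to\mathbb R$ are of class $C^2$.
\item[(A2)] For each $\mu>0$, the function $\varphi_\mu$ has exactly one global minimizer $\gamma(\mu)$.
\item[(A3)] For each $\mu>0$, the operator $\Hess\varphi_\mu(\gamma(\mu))$ is invertible.
\end{itemize}

\section{MPFA Method}\label{sec3}

The method samples the velocity of $\gamma$, so we first show that this velocity exists. The statement is \cite[Lemma~5]{lac26}, which we prove directly.

\begin{lemma}\label{lem:path}
Under {\rm(A1)--(A3)}, the curve $\gamma:(0,\infty)\to\M$ is of class $C^1$, and
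\begin{equation}\label{velocity}
\dot\gamma(\mu)=-\bigl(\Hess\varphi_\mu(\gamma(\mu))\bigr)^{-1}\grad f_2(\gamma(\mu)).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\nu_k\to\mu>0$ and $\gamma(\nu_k)\to x$. Passing to the limit in $\varphi_{\nu_k}(\gamma(\nu_k))\le\varphi_{\nu_k}(y)$, for each $y\in\M$, shows that $x$ minimizes $\varphi_\mu$. Thus $x=\gamma(\mu)$. As $\M$ is compact, $\gamma$ is continuous.

Now work in a coordinate ball around $\gamma(\mu)$, and let $\nabla$ and $\nabla^2$ denote coordinate derivatives. For $\nu$ near $\mu$, subtracting $\nabla\varphi_\mu(\gamma(\mu))=0$ from $\nabla\varphi_\nu(\gamma(\nu))=0$ gives
\[
A_\nu\,\frac{\gamma(\nu)-\gamma(\mu)}{\nu-\mu}=-\nabla f_2(\gamma(\nu)),
\qquad
A_\nu:=\int_0^1\nabla^2\varphi_\mu\bigl((1-t)\gamma(\mu)+t\gamma(\nu)\bigr)\,dt .
\]
As $\nu\to\mu$, we have $A_\nu\to\nabla^2\varphi_\mu(\gamma(\mu))$. At the critical point $\gamma(\mu)$ we have $\nabla^2\varphi_\mu=G\Hess\varphi_\mu$ and $\nabla f_2=G\grad f_2$, where $G$ is the matrix of the metric. Hence the limit of $A_\nu$ is invertible, and the difference quotient converges to the right-hand side of \eqref{velocity}. That expression is continuous in $\mu$.
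\end{proof}

We now recall the interpolant of \cite{z20,lac26}. Fix $J=[\mu_{\min},\mu_{\max}]\subset(0,\infty)$ and a partition $\mu_{\min}=\mu_0<\dots<\mu_N=\mu_{\max}$. For $0\le i\le N-1$, put
\[
I_i:=[\mu_i,\mu_{i+1}],\qquad q_i:=\gamma(\mu_{i+1}),\qquad
\Gamma_i(\mu):=\Log_{q_i}(\gamma(\mu))\quad(\mu\in I_i),
\]
and let $\Delta_{\max}:=\max_i(\mu_{i+1}-\mu_i)$. Call the partition \emph{admissible} if the curves $\Gamma_i$ are defined, that is, if $\gamma(I_i)\subset\mathcal I_{q_i}$ for all $i$. They are then of class $C^1$, by Lemma~\ref{lem:path} and (G2). Fix $\delta>0$ such that
\begin{equation}\label{delta}
\delta\,\max_{\mu\in J}\|\dot\gamma(\mu)\|<\rho .
\end{equation}
By (G3), every partition with $\Delta_{\max}\le\delta$ is admissible.

Given an admissible partition and $\eta\ge0$, let $\widehat v_i^L,\widehat v_i^R\in T_{q_i}\M$ be velocity data with
\begin{equation}\label{data}
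\|\widehat v_i^L-\dot\Gamma_i(\mu_i)\|\le\eta,\qquad
\|\widehat v_i^R-\dot\Gamma_i(\mu_{i+1})\|\le\eta .
\end{equation}
Let $\tilde\Gamma_i:I_i\to T_{q_i}\M$ be the unique polynomial of degree at most three that agrees with $\Gamma_i$ at $\mu_i$ and $\mu_{i+1}$ and has derivatives $\widehat v_i^L$ and $\widehat v_i^R$ there. The MPFA curve is
\[
\tilde\gamma(\mu):=\Exp_{q_i}\bigl(\tilde\Gamma_i(\mu)\bigr),\qquad \mu\in I_i,
\]
and the approximate front is $F\circ\tilde\gamma$. As in \cite[Theorem~1]{lac26}, the anchor points $\gamma(\mu_i)$ are exact, and
\[
\omega(t):=\max_{0\le i\le N-1}\ \sup_{\substack{\mu,\nu\in I_i\\|\mu-\nu|\le t}}
\|\dot\Gamma_i(\mu)-\dot\Gamma_i(\nu)\| .
\]

\section{Error and Convergence Analysis}\label{sec4}

The error bound follows from two lemmas. The first estimates the error in the tangent space.

\begin{lemma}\label{lem:lines}
In the setting of Section~\ref{sec3}, for every $i$ and every $\mu\in I_i$,
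\[
\|\Gamma_i(\mu)-\tilde\Gamma_i(\mu)\|\le\Delta_{\max}\bigl(\omega(\Delta_{\max})+\eta\bigr).
\]
\end{lemma}

\begin{proof}
Drop the index $i$, and write $I=[a,b]$, $\theta=(\mu-a)/(b-a)$ and $m=(\Gamma(b)-\Gamma(a))/(b-a)$. The left tangent, the chord and the right tangent of $\tilde\Gamma$ are
\[
\ell_L=\Gamma(a)+(\mu-a)\widehat v^L,\qquad
\ell_C=\Gamma(a)+(\mu-a)m,\qquad
\ell_R=\Gamma(b)+(\mu-b)\widehat v^R .
\]
The cubic is their convex combination
\begin{equation}\label{neville}
\tilde\Gamma=(1-\theta)^2\,\ell_L+2\theta(1-\theta)\,\ell_C+\theta^2\,\ell_R .
\end{equation}
Indeed, the right-hand side has degree at most three. It differs from $\ell_L$ by $2\theta(1-\theta)(\ell_C-\ell_L)+\theta^2(\ell_R-\ell_L)$, which has a double zero at $a$ because $\ell_C(a)=\ell_L(a)$. So it has the prescribed value and derivative at $a$, and by symmetry also at $b$.

Each of the three lines meets $\Gamma$ at an endpoint of $I$, and its slope is within $\omega(\Delta_{\max})+\eta$ of $\dot\Gamma(s)$ for every $s\in I$. For $\ell_L$ and $\ell_R$ this follows from \eqref{data}; for $\ell_C$ it holds because $m$ is the mean of $\dot\Gamma$ over $I$. By the mean value inequality, $\ell_L(\mu)$, $\ell_C(\mu)$ and $\ell_R(\mu)$ lie in the closed ball of radius $\Delta_{\max}(\omega(\Delta_{\max})+\eta)$ about $\Gamma(\mu)$. By \eqref{neville}, so does $\tilde\Gamma(\mu)$.
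\end{proof}

The second lemma returns to the manifold. By (G1), there is a constant $C\ge1$, depending only on $\M$, such that
\begin{equation}\label{constant}
\|\mathrm d(\Exp_q)_\xi\|\le C\qquad\text{for all }q\in\M\text{ and }\xi\in T_q\M\text{ with }\|\xi\|\le2D .
\end{equation}

\begin{lemma}\label{lem:exp}
Let $q\in\M$ and $\xi\in T_q\M$ with $\|\xi\|\le D$. Then, for every $\zeta\in T_q\M$,
\[
\dist\bigl(\Exp_q(\xi),\Exp_q(\zeta)\bigr)\le C\,\|\xi-\zeta\| .
\]
\end{lemma}

\begin{proof}
Both points lie in the component of $q$, so their distance is at most $D$. This settles the case $\|\xi-\zeta\|\ge D$. Otherwise the segment from $\xi$ to $\zeta$ lies in the ball of radius $2D$ about $0$. By \eqref{constant}, its image under $\Exp_q$ is a path of length at most $C\|\xi-\zeta\|$ joining the two points.
\end{proof}

\begin{theorem}\label{thm:error}
Assume {\rm(A1)--(A3)}, and let $C$ be as in \eqref{constant}. For every admissible partition, in particular for every partition with $\Delta_{\max}\le\delta$, for every $\eta\ge0$, and for all velocity data satisfying \eqref{data},
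\[
\sup_{\mu\in J}\dist\bigl(\gamma(\mu),\tilde\gamma(\mu)\bigr)
\le C\bigl[\Delta_{\max}\,\omega(\Delta_{\max})+\eta\,\Delta_{\max}\bigr].
\]
With exact velocities, the bound is $C\Delta_{\max}\,\omega(\Delta_{\max})$.
\end{theorem}

\begin{proof}
Let $\mu\in I_i$. By (G2), $\gamma(\mu)=\Exp_{q_i}(\Gamma_i(\mu))$ and $\|\Gamma_i(\mu)\|\le D$. Lemmas~\ref{lem:exp} and~\ref{lem:lines} give
\[
\dist\bigl(\gamma(\mu),\tilde\gamma(\mu)\bigr)
\le C\,\|\Gamma_i(\mu)-\tilde\Gamma_i(\mu)\|
\le C\,\Delta_{\max}\bigl(\omega(\Delta_{\max})+\eta\bigr).\qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{thm:error} contains \cite[Theorem~1]{lac26}. In addition, $\eta$ need not be small, and $C$ is independent of $f_1$, $f_2$ and $J$.
\end{remark}

\begin{remark}
Since $\Gamma_i(\mu_{i+1})=0$, the exponential map sends the chord $\ell_C$ to the minimizing geodesic between two consecutive anchor points. The proof therefore gives the same bound, with $\eta=0$, for piecewise geodesic interpolation. The higher accuracy of Hermite interpolation observed in \cite[Section~5]{lac26} is thus not captured by \eqref{goal}.
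\end{remark}

For completeness, we also deduce convergence in the objective space, which is \cite[Theorem~2]{lac26}. The function $\omega$ depends on the partition through the base points $q_i$, so we check that $\omega(\Delta_{\max})$ tends to zero uniformly over partitions. This fact was not needed for Theorem~\ref{thm:error}.

\begin{theorem}\label{thm:conv}
In the setting of Theorem~\ref{thm:error}, let $L_{f_1}$ and $L_{f_2}$ be Lipschitz constants of $f_1$ and $f_2$. Then
\[
\sup_{\mu\in J}\bigl\|F(\gamma(\mu))-F(\tilde\gamma(\mu))\bigr\|
\le C\sqrt{L_{f_1}^2+L_{f_2}^2}\,\bigl[\Delta_{\max}\,\omega(\Delta_{\max})+\eta\,\Delta_{\max}\bigr].
\]
Moreover, $\omega(\Delta_{\max})\to0$ as $\Delta_{\max}\to0$, uniformly over partitions of $J$. Hence $F\circ\tilde\gamma\to F\circ\gamma$ uniformly on $J$ as $\Delta_{\max}\to0$ with $\eta$ bounded.
\end{theorem}

\begin{proof}
The inequality follows from Theorem~\ref{thm:error}, because $F$ is Lipschitz with constant $(L_{f_1}^2+L_{f_2}^2)^{1/2}$. For $s,\mu\in J$ with $|s-\mu|\le\delta$, set
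\[
W(s,\mu):=\mathrm d(\Log_{\gamma(s)})_{\gamma(\mu)}[\dot\gamma(\mu)]\in T_{\gamma(s)}\M .
\]
By \eqref{delta}, (G3) and Lemma~\ref{lem:path}, the function $\|W(s,\mu)-W(s,\nu)\|$ is continuous on the compact set $\{(s,\mu,\nu)\in J^3:|s-\mu|\le\delta,\ |s-\nu|\le\delta\}$. It vanishes when $\mu=\nu$, so it tends to zero uniformly as $|\mu-\nu|\to0$. For $\Delta_{\max}\le\delta$ we have $\dot\Gamma_i(\mu)=W(\mu_{i+1},\mu)$ on $I_i$, and the remaining claims follow.
\end{proof}

\section{Conclusions}\label{sec5}

Once the solution curve is known to be $C^1$, the error bound for the MPFA method follows from two observations. The Hermite cubic is an average of three lines that are each close to the curve, and the differential of the exponential map is bounded on a compact subset of the tangent bundle. Together they prove the theorem of Liu, Absil and Chen for every admissible partition and every velocity error, with a constant determined by the manifold alone.

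\begin{thebibliography}{99}

\bibitem{bd20}
M.~Bolten, O.~T.~Doganay, H.~Gottschalk, K.~Klamroth:
Tracing locally Pareto optimal points by numerical integration.
arXiv:2004.10820 (2020).

\bibitem{lac26}
K.~Liu, P.-A.~Absil, J.~Chen:
MPFA: A Pareto front approximation method for Riemannian bi-objective optimization.
arXiv:2609.09857 (2026).

\bibitem{z20}
R.~Zimmermann:
Hermite interpolation and data processing errors on Riemannian matrix manifolds.
SIAM J. Sci. Comput. \textbf{42} (2020); arXiv:1908.05875.

\bibitem{sk22}
A.~S\'eguin, D.~Kressner:
Hermite interpolation with retractions on manifolds.
arXiv:2212.12259 (2022).

\bibitem{jv24}
S.~Jacobsson, R.~Vandebril, J.~Van der Veken, N.~Vannieuwenhoven:
Approximating maps into manifolds with lower curvature bounds.
arXiv:2403.16785 (2024).

\bibitem{sb02}
J.~Stoer, R.~Bulirsch:
Introduction to Numerical Analysis, 3rd edn.
Springer, New York (2002).

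\bibitem{bsv68}
G.~Birkhoff, M.~H.~Schultz, R.~S.~Varga:
Piecewise Hermite interpolation in one and two variables with applications to partial differential equations.
Numer. Math. \textbf{11}, 232--256 (1968).

\bibitem{zkm80}
Yu.~S.~Zav'yalov, B.~I.~Kvasov, V.~L.~Miroshnichenko:
Methods of Spline Functions (in Russian).
Nauka, Moscow (1980).

\bibitem{lnz26}
Y.~Li, Q.~Niu, W.~Zhou:
Arnoldi-enhanced multivariate Hermite interpolation of manifold-valued data.
arXiv:2605.25176 (2026).

\bibitem{s96}
T.~Sakai:
Riemannian Geometry.
American Mathematical Society, Providence (1996).

\bibitem{b23}
N.~Boumal:
An Introduction to Optimization on Smooth Manifolds.
Cambridge University Press, Cambridge (2023).

\end{thebibliography}

\end{document}
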